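# A safeguarded nonmonotone spectral conjugate gradient method with global convergence under a lower curvature bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Rong, Su and Gao showed that their nonmonotone spectral conjugate gradient method drives the gradient to zero when the objective is bounded below and has a Lipschitz gradient. We add one test to the line search, which limits the growth of the gradient norm in a single step. The same conclusion then holds for every $C^1$ function on $R^n$ that is bounded below and uniformly approximately convex on the nearly stationary part of its level set. No upper curvature bound, uniform continuity of the gradient or boundedness of the iterates is required. The result contains the earlier theorem, and it covers all weakly convex $C^1$ functions that are bounded below and all least squares problems with a Lipschitz Jacobian. Neither the test nor the one-sided assumption can be omitted. Without the test, the gradients can be unbounded for a smooth convex function of two variables that is bounded below.

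**Mathematics Subject Classification:** 90C30, 65K05

**Keywords:** unconstrained optimization, spectral conjugate gradient method, nonmonotone line search, global convergence, weak convexity

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

for a continuously differentiable $f:R^n\to R$ with gradient $g$. Conjugate gradient methods for (1) take steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},$$

where $g_k=g(x_k)$. Classical choices of $\beta_k$ are those of Fletcher and Reeves [1] and of Dai and Yuan [2].

Raydan [3] combined spectral step lengths with the nonmonotone line search of Grippo, Lampariello and Lucidi [4], and Birgin and Martínez [5] brought spectral scaling to conjugate gradient directions. Rong, Su and Gao [6] joined the parameter of Narushima and Yabe [7] to the nonmonotone F-rule of Yu and Pu [8]. Their main result [6, Theorem 3.2] is that $\|g_k\|\to0$ if $f$ is bounded below on the initial level set and $g$ is Lipschitz near that set.

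Theorems with this conclusion normally rest on a uniform upper bound for the curvature. Dai's analysis of nonmonotone searches [9] assumes a Lipschitz gradient. The recent spectral conjugate gradient theorem of [10] also assumes a bounded level set. Uniform continuity of $g$ is a classical substitute [11], and generalized smoothness [12] bounds the Hessian by a function of $\|g\|$. The nonmonotone methods in [13–16] need only local regularity, but their stationarity results concern accumulation points, and the iterates may have none. Patel and Berahas [17] show how badly gradient descent can behave in that case.

A small matrix completion problem illustrates the gap. The function

$$f(u,v)=(u_1v_1)^2+(u_1v_2-1)^2+(u_2v_1-1)^2$$

has infimum zero and no minimizer. Along $u=v=(1/t,t)$ with $t\to\infty$, both $f$ and $g$ tend to zero while the Hessian is unbounded. Changing $u_1$ by $t^{-2}$ changes $\partial f/\partial u_1$ by about $2$. Hence $g$ is not uniformly continuous on any nonempty level set. The curvature is, however, bounded *below* on each level set.

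This paper shows that a lower bound is enough, provided that the line search rejects sudden jumps of the gradient norm. The results are as follows.

- If $f$ is bounded below and satisfies the one-sided condition (5), then $\|g_k\|\to0$ (Theorem 3.2). Under these assumptions we also characterize the runs of the original method for which $\|g_k\|\to0$, and we recover the theorem of [6] (Corollary 3.1).
- If $f$ is convex and the new test is used with zero tolerance, then $\|g_l\|\le C\min_{k\le l}\|g_k\|$, where $C$ depends only on $n$ and the parameters of the method. In this case $\|g_k\|\to0$ if and only if $\inf\|g\|=0$, even if $f$ is unbounded below (Theorem 3.3).
- Neither the test nor the one-sided condition can be dropped, and $C$ must grow at least exponentially with $n$ (Theorem 3.5).

Several ingredients come from earlier work. Gradient tests in a line search occur in [18, 19]. Condition (5) is a uniform form of approximate convexity [20]. Passing from $\liminf$ to $\lim$ by studying excursions of $\|g_k\|$ is standard for trust region methods [21], where it relies on uniform continuity of $g$. We replace uniform continuity by a packing argument (Lemma 3.4), which to our knowledge is new. Compactness of the unit ball plays a related role in length estimates for self-contracted curves [22].

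Section 2 states the algorithm. Section 3 proves its global convergence and gives the counterexamples.

## 2 A safeguarded nonmonotone spectral conjugate gradient method

Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The search direction is that of [6]:

$$d_k=\theta_kd_k^1,\qquad d_k^1=-\mu g_k+(1-\mu)\beta_kd_{k-1}, \tag{2}$$

where $\mu\in(\frac12,1]$, $d_0^1=-\mu g_0$ and

$$\beta_k=\begin{cases}0,& \langle g_k,d_{k-1}\rangle\le0,\\[1mm] \dfrac{\|g_k\|^2}{\langle g_k,d_{k-1}\rangle+\|g_k\|\,\|d_{k-1}\|},&\text{otherwise.}\end{cases}$$

Fix an integer $M\ge1$ and $\lambda\in(0,1/M]$, and put $m(k)=\min\{k+1,M\}$. Take weights $\lambda_{kr}\ge\lambda$, $0\le r<m(k)$, with sum one. The F-rule [8] requires a trial point $x_+=x_k+\alpha d_k$ to satisfy

$$f(x_+)\le\max\Big\{f_k,\ \sum_{r=0}^{m(k)-1}\lambda_{kr}f_{k-r}\Big\}+\gamma\alpha\langle g_k,d_k\rangle. \tag{3}$$

We require in addition that

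$$\|g(x_+)\|\le K\max\{\|g_k\|,\varepsilon_k\}. \tag{4}$$

Here $K>1$ may be arbitrarily large, and the tolerances $\varepsilon_k\ge0$ tend to zero. The choice $\varepsilon_k\equiv0$ is allowed.

**Algorithm 2.1**

**Step 0.** Choose $x_0$, the parameters above, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, $\delta>0$ and $0<\theta_{\min}\le\theta_0\le\theta_{\max}$. Set $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Form $d_k$ from (2).

**Step 3.1.** Choose $\delta_k\ge\delta$ and set $\alpha=-\delta_k\langle g_k,d_k\rangle/\|d_k\|^2$.

**Step 3.2.** If $x_+=x_k+\alpha d_k$ satisfies (3) and (4), set $\alpha_k=\alpha$, $x_{k+1}=x_+$ and go to Step 4.

**Step 3.3.** Replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$ and return to Step 3.2.

**Step 4.** If $\langle s_k,y_k\rangle\le0$, set $\theta_{k+1}=\theta_{\max}$. Otherwise let $\theta_{k+1}$ be the projection of $\|s_k\|^2/\langle s_k,y_k\rangle$ onto $[\theta_{\min},\theta_{\max}]$.

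**Step 5.** Increase $k$ by one and return to Step 1.

The method of [6] is obtained by taking $\delta_k\equiv\delta$ and omitting (4). In that method $\theta_k$ cancels from the step $\alpha d_k$. The choice $\delta_k=\theta_k$, with $\delta=\theta_{\min}$, makes it effective.

Test (4) need only be checked at points that pass (3), so it costs an extra gradient only when it fails. If $g$ is $L$-Lipschitz on the level set, $\delta_k\equiv\delta$ and $K\ge1+L\delta$, it never fails at such a point.

## 3 The global convergence of the safeguarded algorithm

We assume throughout that the algorithm does not stop, so that $g_k\ne0$ for all $k$. Let $\mathcal L=\{x: f(x)\le f_0\}$.

**Assumption 3.1**

A: $f$ is bounded below on $\mathcal L$.

B: There are $\zeta>0$ and a nondecreasing $\omega:[0,\infty)\to[0,\infty]$, with $\omega(t)\to0$ as $t\to0$, such that

$$f(y)\ge f(x)+\langle g(x),y-x\rangle-\omega(\|y-x\|)\,\|y-x\| \tag{5}$$

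for all $x,y\in\mathcal L$ with $\|g(x)\|\le\zeta$ and $\|g(y)\|\le\zeta$.

Part A is the hypothesis used in the proof in [6], where it is misprinted as "bounded above". Part B replaces the Lipschitz hypothesis.

**Proposition 3.1** Part B holds in each of the following cases.

(a) $g$ is uniformly continuous on $\mathcal L$. This includes the cases where $g$ is Lipschitz on $\mathcal L$ or $\mathcal L$ is bounded.

(b) $f\in C^2$ and $\|\nabla^2f\|\le\psi(\|g\|)$ for a positive nondecreasing function $\psi$.

(c) $f$ is weakly convex, that is, $f+\rho\|\cdot\|^2$ is convex for some $\rho\ge0$.

(d) $f=h\circ P$, where $P$ has a Lipschitz Jacobian, $h$ is convex and $C^1$, and $\nabla h$ is bounded on $P(\mathcal L)$. This includes $f=\|P\|^2$.

Proof: (a) Let $\omega$ be the modulus of continuity of $g$ on $\mathcal L$. Take $x,y\in\mathcal L$ at distance $r>0$ with $\omega(r)<\infty$. Put $\varphi(t)=f(x+t(y-x)/r)$ on $[0,r]$ and $a=\varphi'(0)-\omega(r)$. Then $\varphi'\ge a$ wherever $\varphi\le f_0$. If $\{\varphi>f_0\}$ is nonempty, then $\varphi'\le0$ at the right endpoint of any of its components, so $a\le0$. In either case the Lipschitz function $\min\{\varphi,f_0\}$ has derivative at least $a$ almost everywhere. Integration gives (5).

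(b) If $\|g(x)\|\le1$, then $\|g\|\le2$ and $\|\nabla^2f\|\le\psi(2)$ within distance $1/\psi(2)$ of $x$. Take $\zeta=1$, $\omega(t)=\psi(2)t$ for $t\le1/\psi(2)$, and $\omega(t)=\infty$ otherwise.

(c) Take $\omega(t)=\rho t$.

(d) This is the usual composite estimate; see [23]. By convexity, $f(y)-f(x)\ge\langle\nabla h(P(x)),P(y)-P(x)\rangle$. Now use $P(y)-P(x)=P'(x)(y-x)+O(\|y-x\|^2)$, which holds uniformly. For $h=\|\cdot\|^2$ we have $\|\nabla h\|\le2\sqrt{f_0}$ on $P(\mathcal L)$. ∎

Case (d) contains every least squares problem with quadratic residuals, such as factorized matrix completion, matrix sensing and phase retrieval, with no condition on the data.

From now on we write

$$G_k=\|g_k\|,\qquad \ell_k=\|s_k\|,\qquad F_k=\max_{0\le r<m(k)}f_{k-r},\qquad c=\tfrac14,\qquad\kappa=\lambda\gamma c.$$

Lemmas 3.1–3.3 and Theorem 3.1 hold with or without test (4).

**Lemma 3.1** For every $k$ we have $d_k\neq 0$ and

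$$-\langle g_k,d_k\rangle\ge cG_k\|d_k\|. \tag{6}$$

The first trial step has length between $c\delta_kG_k$ and $\delta_kG_k$.

Proof: The case $k=0$ is clear. For $k\ge1$, the definition of $\beta_k$ gives $\beta_k\langle g_k,d_{k-1}\rangle\le G_k^2/2$ and $\beta_k\|d_{k-1}\|\le G_k$. Hence

$$-\langle g_k,d_k^1\rangle\ge\Big(\mu-\frac{1-\mu}2\Big)G_k^2\ge\frac{G_k^2}4,\qquad\|d_k^1\|\le G_k.$$

This proves (6). The first trial step has length $\delta_k|\langle g_k,d_k\rangle|/\|d_k\|$. ∎

**Lemma 3.2** Every line search terminates. If $\sum_k\ell_k<\infty$, then $G_k\to0$.

Proof: Let $g(\bar x)\ne0$. By continuity there is a ball with centre $\bar x$ and radius $r>0$ on which

$$\|g(y)-g(x)\|\le\min\{(1-\gamma)c,\ K-1\}\,\|g(x)\|.$$

If $x_k$ and a trial point $x_k+s$ lie in this ball, then (4) holds. So does (3), because (6) gives

$$f(x_k+s)-f_k\le\langle g_k,s\rangle+(1-\gamma)cG_k\|s\|\le\gamma\langle g_k,s\rangle.$$

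Taking $\bar x=x_k$ proves termination.

If $\sum\ell_k<\infty$, then $x_k$ has a limit $\bar x$. If $g(\bar x)\ne0$, the observation above gives $\ell_k\ge\min\{c\delta G_k,\sigma_1r/2\}$ for large $k$. This contradicts $\ell_k\to0$. ∎

The next lemma is the estimate of Yu and Pu [8] used in [6, Lemma 3.3], started at an arbitrary index.

**Lemma 3.3** The sequence $F_k$ is nonincreasing, all iterates lie in $\mathcal L$, and

$$\kappa\sum_{j=k}^{l-1}G_j\ell_j\le F_k-f_l\qquad(k\le l). \tag{7}$$

Proof: By (3), $f_{k+1}\le F_k$, which gives the first two assertions. Fix $k$. Put $q_j=\gamma cG_j\ell_j$ for $j\ge k$ and $q_j=0$ for $j<k$. It suffices to show that

$$f_l\le F_k-\lambda\sum_{j\le l-2}q_j-q_{l-1}\qquad\text{for all } l>k-m(k).$$

This is clear for $l\le k$. Suppose that it holds up to some $l\ge k$. For $0\le r<m(l)$ we then have

$$f_{l-r}\le F_k-\lambda\sum_{j<l-m(l)}q_j-q_{l-r-1}.$$

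Since $\lambda_{lr}\ge\lambda$, the weighted mean of these values is at most $F_k-\lambda\sum_{j\le l-1}q_j$. The induction hypothesis gives the same bound for $f_l$. Now (3) and (6) give the claim for $l+1$. ∎

The key step is to show that the gradient norm cannot climb through many orders of magnitude while $f$ behaves almost like a convex function. Each order of magnitude produces a vector in the unit ball, and these vectors are uniformly separated. Define

$$H=K^M,\qquad a=(c/4)^{M-1},\qquad b=\frac{\kappa a}2,\qquad\Lambda=\frac{10H^2}{\kappa b},$$

$$N=\big\lfloor(1+4H/b)^n\big\rfloor+1,\qquad C=H\Lambda^N.$$

None of these constants depends on $f$.

**Lemma 3.4** Let $\eta>0$ and $k<l$. Suppose that $G_k\le\eta$, that $\varepsilon_j\le\eta$ for $k\le j<l$, and that

$$f_j\ge f_i+\langle g_i,x_j-x_i\rangle-\eta\|x_j-x_i\|\qquad\text{for all } i,j\in\{k+1,\dots,l\}. \tag{8}$$

Then $G_l\le C\eta$.

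Proof: Suppose that $G_l>C\eta$. Let $R_j=\ell_j+\dots+\ell_{l-1}$, with $R_l=0$. We consider the $N$ levels $h=\Lambda\eta,\Lambda^2\eta,\dots,\Lambda^N\eta$.

For a level $h$, let $i$ be the last index in $[k,l]$ with $G_i\le h$. By (4), $G_{i+t}\le K^th$ as long as $i+t\le l$. Since $Hh\le C\eta<G_l$, it follows that $i+M<l$. With $J=\{i+1,\dots,i+M\}$ we therefore have

$$G_j>h\quad(i<j\le l),\qquad G_j\le Hh\quad(j\in J). \tag{9}$$

Put $r=R_{i+1}>0$.

*One level.* We claim that some $p\in J$ satisfies

$$\langle g_p,x_p-x_l\rangle\ge bhr. \tag{10}$$

Case 1: $R_{p+1}\le(c/4)R_p$ for some $p\in J$. Take the first such $p$, so that $R_p\ge ar$. Write $x_p-x_l=-s_p+(x_{p+1}-x_l)$. By (6) and $\kappa\le c\le1$,

$$\langle g_p,x_p-x_l\rangle\ge G_p(c\ell_p-R_{p+1})=G_p\big(cR_p-(1+c)R_{p+1}\big)\ge\frac c2G_pR_p\ge bhr.$$

Case 2: there is no such index. Then $R_{i+M}\ge ar$. Choose $p\in J$ with $f_p=F_{i+M}$. By (9), (7) and (8),

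$$2bhr=\kappa har\le\kappa hR_{i+M}\le f_p-f_l\le\langle g_p,x_p-x_l\rangle+\eta r.$$

Since $\eta\le h/\Lambda\le bh$, (10) follows.

To the level $h$ we attach the vector $w=(x_p-x_l)/r$. It satisfies $\|w\|\le1$.

*Two levels.* Let $h'<h$ be two levels, and mark the objects belonging to $h'$ with a prime. Since $G_{i'+M}\le Hh'\le h$, we have $i\ge i'+M$. Choose $q\in J'$ with $f_q=F_{i'+M}$. By (7)–(9) and the monotonicity of $F_j$,

$$\kappa hr\le F_{i+1}-f_l\le f_q-f_l\le(G_q+\eta)\|x_q-x_l\|\le2Hh'r'. \tag{11}$$

Adding (8) for the pairs $(p,p')$ and $(p',p)$ gives

$$\langle g_p,x_{p'}-x_p\rangle\le(G_{p'}+2\eta)\|x_{p'}-x_p\|\le3Hh'r'.$$

Also $\langle g_p,x_p-x_l\rangle\le Hhr$. Using (11) and $h\ge\Lambda h'$, we obtain

$$\langle g_p,x_{p'}-x_l\rangle\le\Big(3H+\frac{2H^2}\kappa\Big)h'r'\le\frac{5H^2}\kappa h'r'\le\frac b2hr'.$$

Thus $\langle g_p,w'\rangle\le bh/2$, whereas $\langle g_p,w\rangle\ge bh$ by (10). Since $G_p\le Hh$,

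$$\|w-w'\|\ge\frac b{2H}.$$

*Counting.* The $N$ open balls of radius $b/(4H)$ centred at these vectors are disjoint, and they lie in a ball of radius $1+b/(4H)$. Comparing volumes gives $N\le(1+4H/b)^n$, contrary to the definition of $N$. ∎

**Theorem 3.1** Under A, $\sum_kG_k\ell_k<\infty$ and $\liminf_{k\to\infty} G_k=0$.

Proof: The sum is finite by (7). If $\liminf G_k>0$, then $\sum\ell_k<\infty$, and Lemma 3.2 gives a contradiction. ∎

**Theorem 3.2** Under Assumption 3.1, every sequence generated by Algorithm 2.1 satisfies

$$\lim_{k\to\infty}\|g_k\|=0.$$

Proof: Otherwise there is $\epsilon\in(0,\zeta/K)$ such that $G_j>\epsilon$ for infinitely many $j$. Put $\eta=\epsilon/C$. By Theorem 3.1 we can choose $k_0$ such that

$$G_{k_0}\le\eta,\qquad\varepsilon_j\le\eta\quad(j\ge k_0),\qquad\omega\Big(\frac1\eta\sum_{j\ge k_0}G_j\ell_j\Big)\le\eta.$$

Let $l>k_0$ be the first index with $G_l>\epsilon$, and let $k$ be the last index in $[k_0,l)$ with $G_k\le\eta$. By (4), $G_l\le K\epsilon<\zeta$. Hence (5) applies to every pair among $x_{k+1},\dots,x_l$.

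Since $G_j>\eta$ for $k<j<l$, the distance between any two of these points is at most

$$\sum_{j=k+1}^{l-1}\ell_j\le\frac1\eta\sum_{j\ge k_0}G_j\ell_j.$$

So (8) holds. Lemma 3.4 gives $G_l\le C\eta=\epsilon$, a contradiction. ∎

**Corollary 3.1** Let $\{x_k\}$ be generated by the method of [6], that is, with $\delta_k\equiv\delta$ and without test (4).

(a) Under Assumption 3.1, $G_k\to0$ if and only if there are $K>1$ and $\varepsilon_k\to0$ such that $G_{k+1}\le K\max\{G_k,\varepsilon_k\}$ for all $k$.

(b) If A holds and $g$ is uniformly continuous on $\mathcal L$, then $G_k\to0$. In particular, [6, Theorem 3.2] holds.

Proof: (a) A run satisfying this bound is also a run of Algorithm 2.1 with these $K$ and $\varepsilon_k$, so Theorem 3.2 applies. For the converse, take $K=2$ and $\varepsilon_k=G_{k+1}$.

(b) Part B holds by Proposition 3.1. Lemma 3.1 and Theorem 3.1 give $\ell_k^2\le\delta G_k\ell_k\to0$, so $\|y_k\|\to0$. Apply (a) with $K=2$ and $\varepsilon_k=\|y_k\|$. ∎

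Lemma 3.4 also gives an estimate for every iterate, without part A.

**Theorem 3.3** Let $\varepsilon_k\equiv0$, and suppose that (5) holds for all $x,y\in\mathcal L$ with $\omega(t)=\rho t$, $\rho\ge0$. Then Algorithm 2.1 satisfies

$$G_l\le C\max\Big\{G_k,\ \sqrt{\rho(F_k-f_l)/\kappa}\Big\}\qquad(k\le l). \tag{12}$$

In particular, for every convex $C^1$ function,

$$\|g_l\|\le C\min_{k\le l}\|g_k\|,\qquad\limsup_{k\to\infty}\|g_k\|\le\frac C\kappa\inf_{x\in R^n}\|g(x)\|. \tag{13}$$

For such a function, $\|g_k\|\to0$ if and only if $\inf\|g\|=0$.

Proof: Let $\eta$ be the maximum in (12). We may assume that $G_l>\eta$. Let $k'$ be the last index in $[k,l)$ with $G_{k'}\le\eta$. By (7),

$$\rho\sum_{j=k'+1}^{l-1}\ell_j\le\frac{\rho(F_k-f_l)}{\kappa\eta}\le\eta.$$

Lemma 3.4 therefore applies to $k'$ and $l$, and it gives (12).

For convex $f$, take $\rho=0$. This gives the first part of (13), and hence $\limsup G_k\le C\liminf G_k$. It remains to show that $\liminf G_k\le\|g(z)\|/\kappa$ for every $z$.

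If not, there are $k$ and $\epsilon>\|g(z)\|/\kappa$ such that $G_j\ge\epsilon$ for all $j\ge k$. By (7) and convexity,

$$\kappa\epsilon\sum_{j=k}^{l-1}\ell_j\le F_k-f_l\le F_k-f(z)+\|g(z)\|\Big(\|x_k-z\|+\sum_{j=k}^{l-1}\ell_j\Big).$$

Thus $\sum\ell_j<\infty$, and Lemma 3.2 contradicts $G_j\ge\epsilon$. ∎

The proofs of Theorems 3.2 and 3.3 use the direction only through (6). They therefore apply to any directions that satisfy (6) with some fixed $c\in(0,1]$. They also extend to the max rule of [4], by a quantitative form of the backward induction used there.

**Theorem 3.4** Assume the hypotheses of Theorem 3.3, and let $\delta_k\le\bar\delta$ for all $k$. Replace the maximum in (3) by any number in $[f_k,F_k]$. Then Theorem 3.3 holds with

$$\kappa=\frac{\gamma c}{M(1+D)^{M-1}},\qquad D=\frac{K+\rho\bar\delta}{\gamma c},$$

and the corresponding $C$. If A also holds, then $\|g_k\|\to0$.

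Proof: Only (7) needs a new proof. We have $\gamma cG_j\ell_j\le F_j-f_{j+1}$. By (5), (4) and $\ell_j\le\bar\delta G_j$,

$$f_{j+1}-f_j\le(G_{j+1}+\rho\ell_j)\ell_j\le D(F_j-f_{j+1}).$$

Hence $F_i-f_j\le(1+D)(F_i-f_{j+1})$ for $i\le j$. Starting from $j=i+1$, we get

$$F_i-f_{i+r}\ge M\kappa G_i\ell_i\qquad(1\le r\le M).$$

Fix $l$ and put $\tilde F_j=\max_{0\le r<m(j)}f_{\min\{j-r,\,l\}}$. This sequence is nonincreasing, is at least $f_l$, and equals $F_j$ for $j\le l$. For $i<l$ we have $\tilde F_i-\tilde F_{i+M}\ge M\kappa G_i\ell_i$. The sum of the left sides over $k\le i<l$ is at most $M(F_k-f_l)$, which gives (7). ∎

The last theorem shows the role of each restriction.

**Theorem 3.5** Fix any admissible parameters and weights, with $\delta_k\equiv\delta$ and $\varepsilon_k\equiv0$. Let Step 3.3 multiply $\alpha$ by a fixed $\sigma\in[\sigma_1,\sigma_2]$.

(a) If (4) is omitted, there are a convex $f\in C^\infty(R^2)$, bounded below, and a starting point for which $\limsup\|g_k\|=\infty$.

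(b) If (4) is kept but B is not assumed, there are $f\in C^\infty(R)$, bounded below, and a starting point for which $\limsup\|g_k\|=\infty$.

(c) Any constant $C$ for which the first inequality in (13) holds for all convex quadratics on $R^n$ satisfies $C\ge K^{n-1}$.

Proof: (a) Start from $x_0=0$. We construct smooth functions $f^{(j)}\ge-1+2^{-j}$ with positive definite Hessians, nonempty open subsets $U_j$ of the unit circle, and indices $k_0<k_1<\cdots$, with two properties:

- $f^{(j)}$ is eventually strictly decreasing along every ray with direction in $U_j$;
- the run on $f^{(j)}$ has $G_{k_i}\ge i$ for $i\le j$.

Begin with $f^{(0)}(\xi)=e^{-\xi_1}+e^{-\xi_2}$, $k_0=0$, and the set $U_0$ of unit vectors with positive coordinates.

Suppose that $f^{(j)}$ is given. By convexity and the first property, it has no stationary point. Its run is therefore unbounded, by Theorem 3.1. Let $x_k/\|x_k\|\to v$ along a subsequence with $\|x_k\|\to\infty$. Pick $w\in U_j\setminus\{v\}$ and put $u=(v-w)/\|v-w\|$. Then $\langle u,v\rangle>0>\langle u,w\rangle$, so the set $U_{j+1}=\{w'\in U_j:\langle u,w'\rangle<0\}$ is open and nonempty. Moreover there is $k=k_{j+1}>k_j$ with

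$$\langle u,x_k\rangle>\tau:=\max\{j,\langle u,x_0\rangle,\dots,\langle u,x_{k-1}\rangle\}.$$

We make two changes to $f^{(j)}$, both supported in $\{x:\langle u,x\rangle>\tau\}$.

First subtract a nonnegative smooth bump with compact support that is positive at $x_k$. Take it so small that its height is at most $2^{-j-1}$, the Hessian stays positive definite, and the finitely many trial points rejected before $x_k$ still violate (3).

Then add $A\chi(\langle u,x-x_k\rangle+t)$ with $A,t>0$. Here $\chi$ is smooth and convex, vanishes on $(-\infty,0]$, and is positive elsewhere. Fix the product $A\chi'(t)$ so large that the new gradient at $x_k$ has norm at least $j+1$. Since $A\chi(t)\le tA\chi'(t)$, for small $t$ the added value at $x_k$ is less than the subtracted one, and the support is as required.

Call the result $f^{(j+1)}$. The values and gradients at $x_0,\dots,x_{k-1}$ are unchanged, rejected trials remain rejected, and $x_k$ is still accepted. The added term is nonincreasing along directions in $U_{j+1}$. So both properties persist.

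Since $f^{(j+1)}=f^{(j)}$ on $\{\|x\|\le j\}$, the limit $f$ is smooth, convex and at least $-1$. Each finite part of the run involves finitely many trial points, near which $f=f^{(j)}$ for large $j$. Hence the run on $f$ has $G_{k_j}\ge j$ for every $j$.

(b) We choose numbers $G_k>0$ and integers $p_k\ge0$, and put $x_0=0$, $\ell_k=\delta\sigma^{p_k}G_k$ and $x_{k+1}=x_k+\ell_k$. Stage $j=1,2,\dots$ has two parts.

- Take $G_k\in(2^{-j},K2^{-j})$ and $p_k=0$ until these steps have total length at least one.
- Then multiply $G_k$ by factors in $(\sqrt K,K)$ until it exceeds $j$, taking $p_k$ so large that $G_k\ell_k\le2^{-k}$.

This gives

$$G_{k+1}\le KG_k,\qquad\limsup G_k=\infty,\qquad x_k\to\infty,\qquad\sum G_k\ell_k<\infty.$$

Each $G_k$ is chosen from an open interval. We can therefore make all trial points $x_k+\delta\sigma^pG_k$, $0\le p\le p_k$, distinct. They form a locally finite set.

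Prescribe $f(x_k)=\sum_{i\ge k}G_i\ell_i$ and $f'(x_k)=-G_k$, and give the other trial points the value $f(x_0)+1$. Affine functions multiplied by cutoffs with small disjoint supports realize these data by a smooth $f\ge-1$. For this $f$ we have $\beta_k=0$ throughout, and Algorithm 2.1 produces exactly $\{x_k\}$.

(c) Choose $K_1\in(1,K)$ so close to $K$ that $1+(K_1^2-1)/\sigma^2>K^2$. Define $z_i>0$ by $z_0^2+\dots+z_k^2=K_1^{2k}$. For $T=\sigma^{-p}$, with $p$ a large integer, let

$$f(\xi)=\frac1{2\delta}\sum_{i=0}^{n-1}T^{2i-1}\xi_i^2,\qquad t_k=\delta T^{-2k}.$$

The step $x_{k+1}=x_k-t_kg_k$ multiplies component $i$ of the gradient by $1-T^{2(i-k)-1}$. Choose $x_0$ so that component $i$ of $g_i$ equals $z_i$ for each $i$. As $p\to\infty$,

$$g_k\to(z_0,\dots,z_k,0,\dots,0)\qquad(0\le k\le n-1).$$

For $k\le n-2$ it follows that $G_{k+1}/G_k\to K_1$ and $\langle g_k,g_{k+1}\rangle/G_k^2\to1$. Also $f_k-f_{k+1}=t_k\langle g_k,g_k+g_{k+1}\rangle/2$. So for large $p$ these steps satisfy (3) and (4), and $\beta_{k+1}=0$.

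At the trial step $t_k/\sigma$ the gradient is $g_k+(g_{k+1}-g_k)/\sigma$. Its norm exceeds $KG_k$ for large $p$, by the choice of $K_1$. The gradient norm is a convex function of the step, so all longer trials fail (4) as well. Algorithm 2.1 therefore takes exactly these steps, and $G_{n-1}/G_0\to K_1^{n-1}$. Finally let $K_1\to K$. ∎

The constant $C$ of Lemma 3.4 is doubly exponential in $n$, while the lower bound in (c) is exponential. Its true order is left open.
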